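# Optimal Coverage Accuracy in Frequency Domain Resampling for Gridded Spatial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid frequency domain bootstraps give consistent confidence limits for spectral means of non-Gaussian random fields, but it has not been known how accurate such limits can be. We determine the best possible coverage error, up to logarithmic factors, in every dimension $d$. Suppose that a field observed at $n$ grid sites has $q>4$ moments and that its dependence beyond distance $r$ is of order $r^{-\beta}$. Among one-sided limits that agree to first order with the ideal normal limit, the optimal worst-case error is
$$n^{-\beta/d}+n^{1-q/4}.$$
One procedure attains this rate for all $q$ and $\beta$, without Gaussianity, linearity or Cramér's condition. It attaches exponential multipliers to subsample statistics and deconvolves the resulting bootstrap law from a normal law. An exact identity then takes the place of Edgeworth expansions. For geometrically dependent fields with all moments, including discrete-valued ones, the coverage error is smaller than every power of $n$.

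## 1. Introduction

Covariances, variograms and spectral distribution functions of a gridded spatial process are all spectral means. Their estimators have variances that involve fourth-order cumulants, which independent resampling of periodogram ordinates does not reproduce. For this reason the spatial bootstrap of Ng, Yau and Chen (2021) was developed for Gaussian fields. Bera, Nordman and Bandyopadhyay (2025) proposed a hybrid for non-Gaussian fields, in which subsampling supplies the spread and exponential multipliers supply the shape. Their theorems give consistency, which a normal approximation with an estimated variance also has. This leaves open the question that motivates resampling: how much coverage accuracy can be gained for a general random field?

We answer it with matching upper and lower bounds (Theorems 4.2 and 5.1). Up to logarithms, there are only two obstacles. One is dependence at distances comparable to the sampling region, and the other is values too rare to appear in the sample. Skewness, higher cumulants, discreteness, edge effects and variance estimation cost no power of $n$. In particular, second-order accuracy is attainable if and only if $q>6$ and $\beta>d/2$, and there is no barrier at $n^{-1}$.

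The upper bound is attained by a *deconvolved hybrid bootstrap* (DHB). It has the same two ingredients as the method of Bera et al., but applies the multipliers to subsample statistics. The reciprocal of an exponential characteristic function is linear. Undoing the bootstrap convolution therefore gives an expression that is multilinear in the data, and its expectation does not depend on the shape of their distribution.

To place the result, we review what is known about accuracy for dependent data. The general frequency domain bootstraps of Meyer, Paparoditis and Kreiss (2020), Yu, Kaiser and Nordman (2023) and Rademacher, Kreiss and Paparoditis (2026) have first-order guarantees. Second-order results in the frequency domain concern special functionals of linear time series (Dahlhaus and Janas, 1996; Bertail and Dudek, 2021). In the time domain, under Cramér-type conditions, the block bootstrap has error near $n^{-3/4}$ (Götze and Künsch, 1996), and the Markov bootstrap has one-sided error near $n^{-1}$ (Horowitz, 2003). For Gaussian location models, Jansson (2004) obtained error $n^{-1}\log n$, and Lazarus, Lewis and Stock (2021) found the size–power frontier within a class of tests. The closest work concerns independent data. There, bootstrap iteration gives high orders for smooth laws (Hall and Martin, 1988), and Hall and Jing (1995) related the best uniform coverage error for a mean to the number of moments. We know of no counterpart for nonlinear time series or random fields.

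Several earlier ideas enter the proofs. The product $\prod_k(1+itY_k)$ is the device of McLeish (1974). Exact mean-zero identities also underlie betting intervals for bounded means (Waudby-Smith and Ramdas, 2024; Voráček and Orabona, 2025), which, like the intervals of Romano and Wolf (2000), guarantee at least nominal coverage. Randomized endpoints go back to Stevens (1950). Our lower bounds quantify the mechanisms of Bahadur and Savage (1956) and Pötscher (2002).

Section 2 gives the framework and Section 3 the subsample statistics. Section 4 introduces the DHB, Section 5 shows that its rate is optimal, and Section 6 concludes. The Appendix proves the theorems, and the Supplementary Material proves the lemmas.

## 2. Spectral Means and Coverage Error

### 2.1 Spatial process and sampling design

A real stationary field $Z(s)$, $s\in\mathbb Z^d$, is observed on $\mathcal D_n=\prod_{i=1}^d\{1,\dots,n_i\}$. Here $n=\prod_i n_i\to\infty$ and $\max_i n_i/\min_i n_i$ stays bounded. The mean is unknown. We write $\gamma$ for the covariance function, $f$ for the spectral density and $|s|$ for the maximum norm.

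We use the dependence measure of Wu (2005) and El Machkouri, Volný and Wu (2013). Suppose that $Z(s)=G(\varepsilon_{s+j}:j\in\mathbb Z^d)$, with $G$ measurable and the $\varepsilon_j$ i.i.d. random elements. For a function $T$ of the innovations, $T^{(j)}$ denotes its value after $\varepsilon_j$ is replaced by an independent copy. Fix $q>4$, $\beta>0$ and $A\ge1$.

**Assumption 1.** $Z(0)\in L^q$, and $\delta(j)\equiv\|Z(0)-Z^{(j)}(0)\|_q$ satisfies
$$\sum_{|j|\ge r}\delta(j)\le A(1+r)^{-\beta},\qquad r=0,1,2,\dots.$$

This covers linear fields with $L^q$ innovations whose coefficients have such tail sums, and Lipschitz transforms of them. Finite-state Markov random fields in the high-noise regime satisfy it for every $q$ and $\beta$, with a suitable $A$, because they can be coded from i.i.d. variables with a coding radius that has exponential tails (Häggström and Steif, 2000).

### 2.2 Spectral mean parameters

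For a real integrable function $\psi$ on $\Pi^d=[-\pi,\pi]^d$, the target is
$$M\equiv M(\psi)=\int_{\Pi^d}\psi f=\sum_h\psi_h\gamma(h),\qquad \psi_h\equiv(2\pi)^{-d}\int_{\Pi^d}\psi(\omega)\cos(h^\top\omega)\,d\omega .$$

**Assumption 2.** The $\psi_h$ are not all zero, and
$$|\psi_h|\le C_\psi\min\Big\{\prod_{i=1}^d(1+|h_i|)^{-1},\ (1+|h|)^{-d/2}\Big\}.$$

For $d\le2$, the bound holds for every $\psi$ of bounded variation in the Hardy–Krause sense. This includes the indicators that define the spectral distribution function. In every dimension it holds for trigonometric polynomials, which give covariances, variograms and isotropy contrasts, and for periodic $C^d$ functions.

### 2.3 Spectral averages and confidence limits

Let $\mathcal I_n$ be the periodogram of $Z-\mathbb EZ$ on $\mathcal D_n$. The average $\int\psi\mathcal I_n$ has an edge bias (Guyon, 1982). On a square planar grid with $\psi(\omega)=\cos\omega_1$, this bias equals $-n^{-1/2}\gamma((1,0))$, which is of the order of the standard error. As a benchmark we therefore take the oracle statistic
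$$\widehat M_n^\circ\equiv M+\int_{\Pi^d}\psi\,(\mathcal I_n-\mathbb E\mathcal I_n),\qquad \sigma^2\equiv\lim_n n\operatorname{Var}(\widehat M_n^\circ).$$
The limit exists by Lemma 2 and includes the fourth-order cumulant contribution. Let $\mathcal P=\mathcal P(q,\beta,A)$ be the class of fields that satisfy Assumption 1 and have $\sigma\ge1/A$.

Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. A lower confidence limit $L_n$, possibly randomized, has coverage error
$$\mathrm{CE}(L_n)\equiv\sup_{P\in\mathcal P}\big|P(L_n\le M)-(1-\alpha)\big|.$$
We call $L_n$ *oracle-equivalent* at $P$ if
$$n^{1/2}(L_n-\widehat M_n^\circ)\longrightarrow-z\sigma\quad\text{in }P\text{-probability}.\tag{1}$$
This is the first-order behavior of a consistent bootstrap or normal calibration of the bias-corrected spectral average. It excludes limits that gain accuracy by giving up precision.

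Below, $c$ and $C$ are positive constants that depend only on $d,q,\beta,A,\psi,\alpha$ and the aspect ratio bound, unless stated otherwise. All statements concern sufficiently large $n$. We put
$$\lambda\equiv\log n,\qquad r_n\equiv n^{-\beta/d}+n^{1-q/4}.$$

## 3. Spatial Subsampling Without Edge Effects

### 3.1 Subsample statistics

Set $\kappa=2d+32$. Let $\ell$ be the largest power of two not exceeding $n^{1/d}\lambda^{-\kappa}$, and let $m=\lfloor\ell\lambda^{-\kappa}\rfloor$. Starting from a corner, fill $\mathcal D_n$ with disjoint cubic *cells* of side $\ell+6m$. The central cube $\mathcal B_k$ of side $\ell$ in cell $k$ is its *core*.

Set aside a fraction $1/\lambda$ of the cells, rounded up, as *pilot* cells. Number the other cells $1,\dots,K$ and the pilot cells $K+1,\dots,K+J$. Then
$$K\asymp\lambda^{d\kappa},\qquad J\asymp K/\lambda,\qquad K\ell^d/n\to1.$$

We modify $\psi$ so that it involves finitely many lags and vanishes at frequency zero. Put $a_h=\psi_h$ for $|h|\le m$ and $a_h=0$ for $|h|>2m$. For $m<|h|\le2m$, let $a_h$ be the constant for which $\sum_ha_h=0$. Assumption 2 gives
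$$\sum_h|a_h|\le C\lambda^d,\qquad |a_h|\le C\lambda^dm^{-d}\quad(|h|>m).\tag{2}$$
The subsample statistic of cell $k$ is
$$X_k\equiv\ell^{-d}\sum_{s\in\mathcal B_k}W(s),\qquad W(s)\equiv-\frac12\sum_ha_h\{Z(s)-Z(s+h)\}^2 .$$
It uses only data in that cell and is unchanged when a constant is added to $Z$. Its mean is exactly $\sum_ha_h\gamma(h)$. Write
$$\bar X=K^{-1}\sum_{k\le K}X_k,\qquad \xi_k=\ell^{d/2}(X_k-M).$$

### 3.2 Approximation by independent variables

**Theorem 3.1.** *Under Assumption 2, for each field in $\mathcal P$ there are i.i.d. variables $\xi_1^\circ,\dots,\xi_{K+J}^\circ$, functions of the innovations, such that*
$$\mathbb E\xi_k^\circ=0,\qquad|\xi_k^\circ|\le\lambda^{d+4},\qquad\mathbb E|\xi_k-\xi_k^\circ|\le\lambda^Cr_n.$$
*Moreover, $\operatorname{Var}(\xi_1^\circ)-\sigma^2\to0$ and $n\,\mathbb E(\bar X-\widehat M_n^\circ)^2\to0$, uniformly over $\mathcal P$.*

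The cells must be nearly as large as the region for the dependence between them to be this small. There are consequently only polylogarithmically many of them, so a calibration whose error is a fixed power of $1/K$ would not suffice.

## 4. Deconvolved Hybrid Bootstrap (DHB)

Let $U_1^*,\dots,U_K^*$ be i.i.d. standard exponential multipliers, with expectation $\mathbb E_*$. For $y\in\mathbb R^K$ define
$$\Phi_y(x)\equiv\prod_{k=1}^K\Big(1+y_k\frac{d}{dx}\Big)\Phi(x).$$
Integration by parts gives $\mathbb E_*(F+y_kF')(x-y_kU_k^*)=F(x)$ when $F$ and $F'$ are bounded and continuous. Hence
$$\mathbb E_*\,\Phi_y\Big(x-\sum_ky_kU_k^*\Big)=\Phi(x).$$
Thus $\Phi_y$ is the signed distribution function obtained by deconvolving the multiplier bootstrap law from the normal law. We use its value
$$\Psi(y)\equiv\Phi_y(-z)=\alpha+\phi(z)\sum_{j=1}^K\mathrm{He}_{j-1}(z)\,e_j(y),\tag{3}$$
where $\mathrm{He}_j$ is the probabilists' Hermite polynomial and $e_j$ is the elementary symmetric polynomial.

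**Theorem 4.1.** *If $Y_1,\dots,Y_K$ are independent with mean zero, then $\mathbb E\Psi(Y)=\alpha$. If also $\sum_k\mathbb EY_k^2\le1$, then $\mathbb E\Psi(Y)^2\le\alpha$.*

So $\Psi$ would be a randomized test of exact level $\alpha$ if it took values in $[0,1]$. Lemma 4 shows that it very nearly does when the $y_k$ are small and $\sum_k y_k^2$ is slightly below one. The pilot cells are used to arrange this.

**The DHB limit.**

1. Let $\hat s$ be $1+\lambda^{-4}$ times the standard deviation, with divisor $J$, of the pilot values $X_{K+1},\dots,X_{K+J}$.
2. For $k\le K$, put
$$y_k(\theta)=\frac{X_k-\theta}{K^{1/2}\hat s},\qquad\theta_\pm=\bar X-(z\mp\lambda^{-1})K^{-1/2}\hat s .$$
3. Draw an independent uniform variable $V$ on $(0,1)$. Let $L_n^{\rm DHB}$ be the smallest $\theta\in[\theta_-,\theta_+]$ with $\Psi(y(\theta))\le V$, or $\theta_+$ if there is none.

If $\hat s=0$, set $L_n^{\rm DHB}=\bar X$. The construction does not involve $q$, $\beta$ or $A$.

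**Theorem 4.2.** *Under Assumption 2, for every $q>4$, $\beta>0$ and $A\ge1$:*

*(a) $L_n^{\rm DHB}$ satisfies (1), uniformly over $\mathcal P$;*

*(b) its coverage error satisfies*
$$\mathrm{CE}(L_n^{\rm DHB})\le(\log n)^C\big(n^{-\beta/d}+n^{1-q/4}\big).$$

If a field with $\sigma>0$ satisfies Assumption 1 for all $q$ and $\beta$, the coverage error at that field is therefore $O(n^{-R})$ for every $R$.

**Remark 1.** Applying the method to $-\psi$ gives an upper limit, and hence an equal-tailed interval with the same order of error. Suppose that a parameter solves a scalar spectral estimating equation $M(\psi_\vartheta)=0$, and that the assumptions hold at its true value. The set of $\vartheta$ whose interval for $M(\psi_\vartheta)$ contains zero then has this accuracy too. Autocorrelations and one-parameter Whittle or variogram fits are examples.

### 4.1 Implementation of DHB

The sample variograms in $X_k$ can be computed by the fast Fourier transform. Formula (3) takes $O(K^2)$ operations, and the multipliers never need to be simulated. The single draw $V$ moves the limit by at most about $2/\log n$ standard errors. The logarithmic exponents were chosen to keep the proofs short and are far too large to serve as finite-sample tuning rules. Theorem 4.1 itself holds for every $K$.

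## 5. Optimality of the Coverage Rate

**Theorem 5.1.** *Let Assumption 2 hold, fix $q>4$ and $\beta>0$, and let $A$ be sufficiently large. There is a field $P_0\in\mathcal P$ such that every sequence of possibly randomized limits $L_n$ that is oracle-equivalent at $P_0$ satisfies*
$$\liminf_{n\to\infty}\frac{\mathrm{CE}(L_n)}{n^{-\beta/d}+n^{1-q/4}}>0.$$

The bound applies to all such procedures, whether or not they use resampling or know $q$ and $\beta$. Together with Theorem 4.2, it determines which orders of accuracy are possible.

**Corollary 5.2.** *For $k>0$ and sufficiently large $A$, a limit that is oracle-equivalent throughout $\mathcal P$ and has coverage error $o(n^{-k/2})$ exists if and only if*
$$q>2k+4\quad\text{and}\quad\beta>kd/2.$$
*Whenever such a limit exists, the DHB limit is one.*

## 6. Concluding Remarks

Subsampling and exponential multipliers together achieve the best possible coverage exponent for spectral means. Dimension enters only through $n^{-\beta/d}$, which measures the dependence left at the scale of the sampling region.

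Three questions remain. The bounds differ by logarithmic factors. The lower bound concerns one-sided errors, and errors in the two tails of an interval may partly cancel. Finally, our results are asymptotic, and choosing the cell size and variance inflation for moderate grids needs numerical study.

## Appendix

All statistics are invariant under adding a constant to $Z$, so we take $\mathbb EZ(0)=0$. Put $p=q/2>2$, and let $\mathbb E_\Lambda$ denote conditional expectation given $\{\varepsilon_j:j\in\Lambda\}$. For finite $Q\subset\mathbb Z^d$, let $T_Q^h$ be $\sum_{s\in Q}\{Z(s)-Z(s+h)\}^2$ minus its mean. Also let
$$W_H(s)=\sum_{|h|\le H}\psi_h\{Z(s)Z(s+h)-\gamma(h)\}.$$
Lemmas 1–3 hold under Assumptions 1–2, uniformly over the fields concerned. All four lemmas are proved in the Supplementary Material.

**Lemma 1.** *For $r\ge1$:*

*(i) $\sum_{|h|>r}|\gamma(h)|\le Cr^{-\beta}$.*

*(ii) $\operatorname{Var}\{\sum_{s,t}c_{st}Z(s)Z(t)\}\le C\sum_{s,t}c_{st}^2$ for every finite real array.*

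*(iii) $\|T_Q^h\|_p\le C|Q|^{1/2}$. If $\Lambda$ contains all sites within distance $r$ of $Q\cup(Q+h)$, then $\|T_Q^h-\mathbb E_\Lambda T_Q^h\|_p\le C|Q|^{1/2}r^{-\beta}$.*

**Lemma 2.** *The limit $\sigma^2$ exists and is at most $C$. Further, $\operatorname{Var}(\xi_1)\to\sigma^2$, $n\operatorname{Var}(\bar X-\widehat M_n^\circ)\to0$, and*
$$\lim_{H\to\infty}\limsup_{n\to\infty}\Big\|n^{1/2}(\widehat M_n^\circ-M)-n^{-1/2}\sum_{s\in\mathcal D_n}W_H(s)\Big\|_2=0.\tag{4}$$

**Lemma 3.** *Uniformly in $h$, $\ \mathbb E\big(\ell^{-d/2}|T_{\mathcal B_1}^h|-C\lambda^3\big)_+\le\lambda^Cr_n$.*

For the last lemma, write $S(y)=\sum_ky_k$ and
$$\mathcal R=\big\{y\in\mathbb R^K:\ \max_k|y_k|\le\lambda^{-10},\ \ \lambda^{-4}\le1-\|y\|_2^2\le4\lambda^{-4}\big\}.$$

**Lemma 4.** *Let $\lambda$ be large and $y\in\mathcal R$.*

*(i) If $S(y)\le z-1/\lambda$, then $|\Psi(y)|\le e^{-\lambda^2/8}$. If $S(y)\ge z+1/\lambda$, then $|1-\Psi(y)|\le e^{-\lambda^2/8}$.*

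*(ii) If $|S(y)-z|\le1/\lambda$, then $0<\partial\Psi(y)/\partial y_k\le\lambda^2$ for every $k$.*

### Proof of Theorem 3.1

Assumption 2, (2) and Lemma 1(i) give
$$|\mathbb EX_k-M|\le\sum_{|h|>m}|a_h-\psi_h|\,|\gamma(h)|\le Cm^{-d/2-\beta}\le\lambda^Cn^{-1/2}r_n.$$
Together with Lemma 2, this proves the assertion about $\bar X$. It also gives $|\mathbb E\xi_k|\le\lambda^Cr_n$.

We have $\xi_k=\mathbb E\xi_k-\frac12\sum_ha_h\ell^{-d/2}T_{\mathcal B_k}^h$. Let $\tilde\xi_k$ be the conditional expectation of $\xi_k$ given the innovations in cell $k$. These variables are i.i.d. The cell contains all sites within distance $m$ of $\mathcal B_k\cup(\mathcal B_k+h)$ whenever $|h|\le2m$. So (2) and Lemmas 1(iii) and 3 yield
$$\|\xi_k\|_p\le C\lambda^d,\qquad\mathbb E|\xi_k-\tilde\xi_k|\le\lambda^Cr_n,\qquad\mathbb E\big(|\xi_k|-\tfrac12\lambda^{d+4}\big)_+\le\lambda^Cr_n .$$

Define $\xi_k^\circ$ by clipping $\tilde\xi_k$ at $\pm\frac12\lambda^{d+4}$ and subtracting the mean. Clipping is 1-Lipschitz, so the three displayed properties in the theorem follow. Finally, $\xi_1-\xi_1^\circ$ has $L^1$ norm at most $\lambda^Cr_n$ and $L^p$ norm at most $\lambda^C$. By interpolation its $L^2$ norm tends to zero, and Lemma 2 gives the variance limit. ∎

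### Proof of Theorem 4.1

We have $\Psi(Y)=\sum_{j=0}^K\Phi^{(j)}(-z)e_j(Y)$. Every nonconstant monomial in this sum has mean zero, which gives the first claim.

Distinct monomials are orthogonal, and $\mathbb Ee_j(Y)^2\le(\sum_k\mathbb EY_k^2)^j/j!\le1/j!$. For standard normal $N$,
$$\Phi^{(j)}(-z)=\mathbb E[\mathbb I(N>z)\mathrm{He}_j(N)].$$
Parseval's identity now gives $\mathbb E\Psi(Y)^2\le\sum_{j\ge0}\Phi^{(j)}(-z)^2/j!=\alpha$. ∎

### Proof of Theorem 4.2

*Step 1: the ideal vector.* Let $v^2=\operatorname{Var}(\xi_1^\circ)$, which lies in $[c,C]$. Let $\hat v$ and $\hat v_\circ$ be the standard deviations of the pilot values of $\xi_k$ and $\xi_k^\circ$. For $k\le K$ put
$$y_k=y_k(M)=\frac{\xi_k}{K^{1/2}(1+\lambda^{-4})\hat v},\qquad y_k^\circ=\frac{\xi_k^\circ}{K^{1/2}(1+\lambda^{-4})\hat v_\circ}.$$
Define the events
$$E_0=\{|\hat v_\circ^2/v^2-1|\le\lambda^{-5}\},$$
$$E=E_0\cap\Big\{\Big|\frac1{Kv^2}\sum_{k\le K}(\xi_k^\circ)^2-1\Big|\le\lambda^{-5},\ \ \Big|\sum_{k\le K}\xi_k^\circ\Big|\le\lambda vK^{1/2}\Big\}.$$
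Since $|\xi_k^\circ|\le\lambda^{d+4}$ and $J\ge c\lambda^{2d+31}$, Bernstein's inequality gives $P(E^c)\le Ce^{-c\lambda^2}$. On $E$,
$$\max_k|y_k^\circ|\le C\lambda^{-12},\qquad1-\|y^\circ\|_2^2=2\lambda^{-4}+O(\lambda^{-5}),\qquad|S(y^\circ)|\le\lambda .$$
Consequently, on $E$,
$$y^\circ+w+t\mathbf 1\in\mathcal R\quad\text{whenever }\ \|w\|_1\le\lambda^{-11},\ |t|\le2\lambda/K.\tag{5}$$
For each such $w$, this range of $t$ crosses the whole slab $\{|S-z|\le1/\lambda\}$.

*Step 2: the ideal error probability.* Define $\Gamma(y)$ to be $1$ if $S(y)>z+1/\lambda$, to be $0$ if $S(y)\le z-1/\lambda$, and otherwise to be $\Psi(y)$ clipped to $[0,1]$. On $E$,
$$|\Gamma(y^\circ)-\Psi(y^\circ)|\le e^{-\lambda^2/8}.$$
Outside the slab this is Lemma 4(i). Inside it, (5) and Lemma 4(ii) show that $\Psi$ increases along $y^\circ+t\mathbf 1$, and Lemma 4(i) bounds its values at the two ends.

Condition on the pilot variables $\xi_k^\circ$. On $E_0$, the $y_k^\circ$ are then independent and centered, with total variance at most one. Theorem 4.1 gives
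$$\mathbb E[\Psi(y^\circ);E_0]=\alpha P(E_0),\qquad\mathbb E[\Psi(y^\circ)^2;E_0]\le1.$$
By the Cauchy–Schwarz inequality, $\mathbb E[|\Psi(y^\circ)|;E_0\setminus E]\le P(E^c)^{1/2}$. Hence
$$\big|\mathbb E[\Gamma(y^\circ);E]-\alpha\big|\le Ce^{-c\lambda^2}.\tag{6}$$

*Step 3: transfer to the data.* Put $\Xi=\sum_{k\le K+J}|\xi_k-\xi_k^\circ|$. Then $\mathbb E\Xi\le\lambda^Cr_n$ and $|\hat v-\hat v_\circ|\le\Xi$. On $E\cap\{\Xi\le1/\lambda\}$ it follows that $\hat v\ge c$ and $\|y-y^\circ\|_1\le\lambda^{C_1}\Xi$ for a constant $C_1>0$. Let
$$E'=E\cap\{\Xi\le\lambda^{-C_1-11}\}.$$
By Markov's inequality, $P(E'^c)\le\lambda^Cr_n$.

On $E'$, (5) shows that $y(\theta)\in\mathcal R$ for all $\theta\in[\theta_-,\theta_+]$. By Lemma 4(ii), $\Psi(y(\theta))$ decreases on this interval. The definition of the limit then gives
$$P(L_n^{\rm DHB}>M\mid\text{innovations})=\Gamma(y)\quad\text{on }E'.$$

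On $E'$ the segment from $y^\circ$ to $y$ also lies in $\mathcal R$. Along it, $\Gamma$ is $\lambda^2$-Lipschitz in the $\ell^1$ norm, apart from at most two jumps of size at most $e^{-\lambda^2/8}$. Therefore
$$|\Gamma(y)-\Gamma(y^\circ)|\le\lambda^{C_1+2}\Xi+2e^{-\lambda^2/8}\quad\text{on }E'.$$
Take expectations and use (6), the bound on $P(E'^c)$ and $e^{-c\lambda^2}=o(r_n)$. This proves (b).

*Step 4: first-order behavior.* By construction,
$$L_n^{\rm DHB}=\bar X-\{z+O(1/\lambda)\}(K\ell^d)^{-1/2}\hat v.$$
Steps 1 and 3 and Theorem 3.1 show that $\hat v-\sigma$ and $n^{1/2}(\bar X-\widehat M_n^\circ)$ tend to zero in probability, uniformly over $\mathcal P$. Since $K\ell^d/n\to1$, part (a) follows. ∎

### Proof of Theorem 5.1

*A family of fields.* Let $Y(s)=\eta_s|Y(s)|$, where the $\eta_s$ are i.i.d. symmetric signs independent of a stationary field $|Y|$. There are two cases.

- If $\psi_0\ne0$, put $Z=Y$, $h_0=0$ and $\mu=\psi_0$.
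- Otherwise choose $h_0$ with $\psi_{h_0}\ne0$, and put $Z(s)=Y(s)+Y(s+h_0)$ and $\mu=2\psi_{h_0}$.

In both cases $M=\mu\,\mathbb EY(0)^2$ with $\mu\ne0$. For $H\ge|h_0|$,
$$\mathbb E\big[W_H(s)\,\big|\,|Y|\big]=\tfrac\mu2\{Y(s)^2+Y(s+h_0)^2\}-M.\tag{7}$$
By (4) and (7), $\sigma^2\ge\mu^2\operatorname{Var}\{Y(0)^2\}$ whenever the covariances of $Y^2$ are nonnegative. This bounds $\sigma$ away from zero for all fields used below. The data depend only on the values of $Y$ in $\mathcal D'=\mathcal D_n\cup(\mathcal D_n+h_0)$, a set of size $n'\sim n$.

Under $P_0$, let $Y(s)^2=\exp(\zeta_s)$ with $\zeta_s$ i.i.d. standard normal. Write $M_0=\mu e^{1/2}$ and $\bar\zeta=n'^{-1/2}\sum_{s\in\mathcal D'}\zeta_s$. By (4) and the central limit theorem for finitely dependent fields,
$$\big(n^{1/2}(\widehat M_n^\circ-M_0)/\sigma,\ \bar\zeta\big)$$
has a standard bivariate normal limit. By (7), its correlation is $\rho=\mu e^{1/2}/\sigma\ne0$. Since $\bar\zeta$ is exactly standard normal, (1) implies
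$$\mathbb E_0\big[\mathbb I(L_n>M_0)(\bar\zeta^2-1)\big]\longrightarrow\rho^2z\phi(z)>0.\tag{8}$$

*The dependence term.* Let $R\asymp n^{1/d}$ be the diameter of $\mathcal D'$, and put $b=R^{-\beta}(2R+1)^{-d}$. Define $\widetilde P$ by taking $\zeta_s$ to be the unit-variance multiple of
$$g_s+b\sum_{|j|\le R}g_{s+j},$$
where the $g_s$ are i.i.d. standard normal. The marginal law of $Y$ is unchanged, so the parameter is still $M_0$. By the mean value theorem and Hölder's inequality, the dependence coefficients of $Y$ are at most $C\{\mathbb I(j=0)+b\,\mathbb I(|j|\le R)\}$. Thus $\widetilde P\in\mathcal P$ when $A$ is large.

The covariance matrix of $\zeta$ on $\mathcal D'$ is $I+2b\mathbf 1\mathbf 1^\top+F$. The diagonal entries of $F$ are $O(b)$ and the others are $O(bR^{-\beta})$. Put $t=2bn'\asymp n^{-\beta/d}$. The Frobenius norm of $F$ is $o(t)$, so by Pinsker's inequality, deleting $F$ changes the law by $o(t)$ in total variation.

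Without $F$, the likelihood ratio with respect to $P_0$ is
$$(1+t)^{-1/2}\exp\Big\{\frac{t\bar\zeta^2}{2(1+t)}\Big\}=1+\frac t2(\bar\zeta^2-1)+O(t^2)\quad\text{in }L^1(P_0).$$
By (8),
$$\widetilde P(L_n>M_0)-P_0(L_n>M_0)=t\{\rho^2z\phi(z)/2+o(1)\}.$$
Both probabilities are within $\mathrm{CE}(L_n)$ of $\alpha$. Hence $\mathrm{CE}(L_n)\ge cn^{-\beta/d}$.

*The moment term.* Let $P_u$ be the version of $P_0$ with $\mathbb E\zeta_s=u/\sqrt{n'}$. Its parameter is $M_u=M_0\exp(u/\sqrt{n'})$, and its likelihood ratio on $\mathcal D'$ is $\exp(u\bar\zeta-u^2/2)$.

Fix a small $\epsilon>0$ and put $\varrho=\epsilon n^{-q/4}$. Obtain $P_u'$ from $P_u$ by adding $\varrho^{-2/q}$ to each $Y(s)^2$, independently with probability $\varrho$. The $Y(s)$ remain i.i.d. with bounded $q$th moment, so both laws belong to $\mathcal P$ for bounded $u$. On $\mathcal D'$ they differ by at most $n'\varrho\le2\epsilon n^{1-q/4}$ in total variation. The new parameter is $M_u'=M_u+\mu\varrho^{1-2/q}$, so $\Delta\equiv|M_u'-M_u|$ satisfies
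$$n^{1/2}\Delta=|\mu|\epsilon^{1-2/q}n^{1-q/4}\to0.$$

By (1), there is a constant $B$ such that
$$P_0\big(|L_n-M_0|\le Bn^{-1/2},\ |\bar\zeta|\le B\big)\ge1/2 .$$
Cover $[M_0-Bn^{-1/2},M_0+Bn^{-1/2}]$ by at most $3B/(n^{1/2}\Delta)$ intervals of the form $(x,x+\Delta]$. For one of them,
$$P_0(x<L_n\le x+\Delta,\ |\bar\zeta|\le B)\ge n^{1/2}\Delta/(6B).$$

Choose $u$ so that $\{M_u,M_u'\}=\{x,x+\Delta\}$. This $u$ is bounded because $M_0\ne0$. The likelihood ratio is therefore bounded below on $\{|\bar\zeta|\le B\}$, and $P_u(x<L_n\le x+\Delta)\ge cn^{1/2}\Delta$ with $c$ independent of $\epsilon$. It follows that
$$2\,\mathrm{CE}(L_n)\ge|P_u(L_n\le M_u)-P_u'(L_n\le M_u')|\ge\big(c|\mu|\epsilon^{1-2/q}-2\epsilon\big)n^{1-q/4}.$$
The bracket is positive for small $\epsilon$. Combining the two bounds proves the theorem. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

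Bera, S., Nordman, D. J. and Bandyopadhyay, S. (2025). Frequency domain resampling for gridded spatial data. arXiv:2504.19337.

Bertail, P. and Dudek, A. E. (2021). Consistency of the frequency domain bootstrap for differentiable functionals. *Electron. J. Stat.* 15.

Dahlhaus, R. and Janas, D. (1996). A frequency domain bootstrap for ratio statistics in time series analysis. *Ann. Statist.* 24.

El Machkouri, M., Volný, D. and Wu, W. B. (2013). A central limit theorem for stationary random fields. *Stochastic Process. Appl.* 123.

Götze, F. and Künsch, H. R. (1996). Second-order correctness of the blockwise bootstrap for stationary observations. *Ann. Statist.* 24.

Guyon, X. (1982). Parameter estimation for a stationary process on a $d$-dimensional lattice. *Biometrika* 69.

Häggström, O. and Steif, J. E. (2000). Propp–Wilson algorithms and finitary codings for high noise Markov random fields. *Combin. Probab. Comput.* 9.

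Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75.

Horowitz, J. L. (2003). Bootstrap methods for Markov processes. *Econometrica* 71.

Jansson, M. (2004). The error in rejection probability of simple autocorrelation robust tests. *Econometrica* 72.

Lazarus, E., Lewis, D. J. and Stock, J. H. (2021). The size-power tradeoff in HAR inference. *Econometrica* 89.

Liu, W., Xiao, H. and Wu, W. B. (2013). Probability and moment inequalities under dependence. *Statist. Sinica* 23.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.

Meyer, M., Paparoditis, E. and Kreiss, J.-P. (2020). Extending the validity of frequency domain bootstrap methods to general stationary processes. *Ann. Statist.* 48.

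Ng, W. L., Yau, C. Y. and Chen, X. (2021). Frequency domain bootstrap methods for random fields. *Electron. J. Stat.* 15.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* 70.

Rademacher, D., Kreiss, J.-P. and Paparoditis, E. (2026). Frequency domain bootstrap for functional time series. arXiv:2608.25765.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.

Stevens, W. L. (1950). Fiducial limits of the parameter of a discontinuous distribution. *Biometrika* 37.

Voráček, V. and Orabona, F. (2025). STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. Preprint.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.

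Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.

Yu, H., Kaiser, M. S. and Nordman, D. J. (2023). A subsampling perspective for extending the validity of state-of-the-art bootstraps in the frequency domain. *Biometrika* 110.

## Supplementary Material: Proofs of Technical Lemmas

### S1. Proof of Lemma 1

Reveal the innovations outside $\Lambda$ one at a time. By Jensen's inequality, the martingale difference of $T$ at site $j$ has $L^a$ norm at most $\|T-T^{(j)}\|_a$. The inequalities of Burkholder and Minkowski give, for $a\ge2$,
$$\|T-\mathbb E_\Lambda T\|_a^2\le C_a\sum_{j\notin\Lambda}\|T-T^{(j)}\|_a^2.\tag{S1}$$
With $\Lambda=\emptyset$, Young's convolution inequality yields
$$\Big\|\sum_sc_sZ(s)\Big\|_q\le C\Big(\sum_sc_s^2\Big)^{1/2}.\tag{S2}$$

(i) Orthogonality of the martingale differences gives $|\gamma(h)|\le\sum_j\delta(j)\delta(j-h)$. If $|h|>r$, then $|j|>r/2$ or $|j-h|>r/2$. Sum over $h$ and apply Assumption 1.

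(ii) For $T=\sum c_{st}Z(s)Z(t)$,
$$T-T^{(j)}=\sum_s\{Z(s)-Z^{(j)}(s)\}\sum_tc_{st}Z(t)+\sum_t\{Z(t)-Z^{(j)}(t)\}\sum_sc_{st}Z^{(j)}(s).$$
By Hölder's inequality and (S2), its $L^2$ norm is at most
$$C\sum_s\delta(j-s)\Big(\sum_tc_{st}^2\Big)^{1/2}+C\sum_t\delta(j-t)\Big(\sum_sc_{st}^2\Big)^{1/2}.$$
Now apply (S1) and Young's inequality.

(iii) Hölder's inequality gives
$$\|T_Q^h-(T_Q^h)^{(j)}\|_p\le C\sum_{s\in Q}\{\delta(j-s)+\delta(j-s-h)\}.$$
For $j\notin\Lambda$, only arguments of norm greater than $r$ occur. Both claims follow from (S1) and Young's inequality. ∎

### S2. Proof of Lemma 2

For fixed $H$, the $L^2$ dependence coefficients of $W_H$ have tail sums at most $C_H(1+r)^{-\beta}$. As in Lemma 1(i), the same is true of its covariances. The variance per site of its sums over growing rectangles therefore converges, uniformly over the fields, to a limit $\sigma_H^2$.

Put $\epsilon_H=(\sum_{|h|>H}\psi_h^2)^{1/2}$, which tends to zero by Assumption 2. Lemma 1(ii) gives $\sigma_H\le C$ and $|\sigma_H-\sigma_{H'}|\le C\epsilon_H$ for $H'>H$. So $\sigma_H$ converges uniformly.

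We have $\int\psi\mathcal I_n=n^{-1}\sum_{s,t\in\mathcal D_n}\psi_{t-s}Z(s)Z(t)$. By Lemma 1(ii), the norm in (4) is at most $C\epsilon_H+o(1)$, where the $o(1)$ term comes from sites within distance $H$ of the boundary. This proves (4) and shows that $\sigma=\lim_H\sigma_H$ exists.

Since $\sum_ha_h=0$,
$$W(s)=\sum_ha_hZ(s)Z(s+h)-\frac12\sum_ha_h\{Z(s+h)^2-Z(s)^2\}.$$
Let $Q$ be a union of cores. For $|h|\le2m$, the symmetric difference of $Q$ and $Q+h$ has at most $C|Q|m/\ell$ points. By Lemma 1(ii) and (2),
$$|Q|^{-1/2}\Big\|\sum_{s\in Q}\{W(s)-\mathbb EW(s)-W_H(s)\}\Big\|_2\le C\big\{\epsilon_H+\lambda^dm^{-d/2}+\lambda^d(m/\ell)^{1/2}\big\}=C\epsilon_H+o(1).$$

Taking $Q=\mathcal B_1$ gives $\operatorname{Var}(\xi_1)\to\sigma^2$. Next take $Q=\bigcup_{k\le K}\mathcal B_k$. Since $|Q|/n\to1$, Lemma 1(ii) shows that the averages of $W_H$ over $Q$ and over $\mathcal D_n$ differ by $o(n^{-1/2})$ in $L^2$. With (4), letting $n\to\infty$ and then $H\to\infty$ proves the remaining claim. ∎

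### S3. Proof of Lemma 3

We use a multiscale decomposition in the spirit of Liu, Xiao and Wu (2013). For a dyadic subcube $Q$ of $\mathcal B_1$ with side $2^i$, let $\Lambda_Q$ be the set of sites within distance $2^i$ of $Q\cup(Q+h)$. Put $\widetilde T_Q=\mathbb E_{\Lambda_Q}T_Q^h$ and
$$D_Q=\ell^{-d/2}\Big(\widetilde T_Q-\sum_{Q'\text{ child of }Q}\widetilde T_{Q'}\Big),$$
where the sum is empty if $i=0$. Each $D_Q$ is centered and depends only on the innovations in $\Lambda_Q$. Since $T_Q^h$ is additive in $Q$, Lemma 1(iii) gives
$$\|D_Q\|_p\le C\ell^{-d/2}2^{i(d/2-\beta)},\qquad\Big\|\ell^{-d/2}T_{\mathcal B_1}^h-\sum_QD_Q\Big\|_p\le C\ell^{-\beta}.$$

At level $i$, the sets $\Lambda_Q$ and $\Lambda_{Q'}$ can meet only if the displacement between the cubes is within $3\cdot2^i$ of $0$, $h$ or $-h$. Each set therefore meets a bounded number of others, whatever $h$ is. So the $D_Q$ of all levels split into at most $C\lambda$ families, each consisting of independent variables from one level.

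In a family from level $i$, we have $\sum\mathbb ED_Q^2\le C$ and
$$\sum\mathbb E|D_Q|^p\le C(2^i/\ell)^{d(p/2-1)}2^{-i\beta p}\le C\big(\ell^{-d(p/2-1)}+\ell^{-\beta p}\big)\le\lambda^Cr_n .$$
The middle inequality holds because the expression is geometric in $i$.

Split each $D_Q$ into its parts on $\{|D_Q|\le1\}$ and $\{|D_Q|>1\}$, and center both. The large parts have total $L^1$ norm at most $2\sum\mathbb E|D_Q|^p$. By Bernstein's inequality, the sum of the small parts exceeds $x\ge1$ in absolute value with probability at most $2e^{-cx}$. Thus, for each family,
$$\mathbb E\Big(\Big|\sum D_Q\Big|-\lambda^2\Big)_+\le\lambda^Cr_n+Ce^{-c\lambda^2}.$$
Summing over the families proves the lemma. ∎

### S4. Proof of Lemma 4

Suppose for now only that $\max_k|y_k|\le\lambda^{-10}$ and $\tau\equiv(1-\|y\|_2^2)^{1/2}\ge\lambda^{-2}$. Put $u=\{S(y)-z\}/\tau$. For complex $v$, write $w=v/\tau$ and define
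$$g(v)=e^{w^2/2-zw}\prod_k(1+y_kw).$$
We need two estimates.

For $|v|\le3\lambda$, we have $|y_kw|\le3\lambda^{-7}$ and $\sum_k|y_kw|^3\le27/\lambda$. Expanding the logarithms to second order gives
$$g(v)=\exp\{v^2/2+uv+O(1/\lambda)\},\qquad|v|\le3\lambda.\tag{S3}$$

For real $|x|\le2\lambda$, we have $|y_kx/\tau|\le\tau^2/8$. Hence
$$\sum_k\frac{y_k^2}{(1+y_kx/\tau)^2}\le\frac{1-\tau^2}{1-\tau^2/4}\le1-\frac{\tau^2}2.$$
Using $|1+ia|\le e^{a^2/2}$ for real $a$, we obtain
$$|g(x+it)|\le g(x)e^{-t^2/4},\qquad t\in\mathbb R.\tag{S4}$$

(i) On a vertical line in the right half-plane, $\Phi(a)=(2\pi i)^{-1}\int e^{w^2/2+aw}w^{-1}dw$. In the left half-plane the same integral equals $\Phi(a)-1$. Differentiating under the integral gives, for $x\ne0$,
$$\Psi(y)-\mathbb I(x<0)=\frac1{2\pi}\int_{\mathbb R}\frac{g(x+it)}{x+it}\,dt .$$
If $y\in\mathcal R$ and $|S(y)-z|\ge1/\lambda$, then $|u|\ge\lambda/2$. Take $x=-(\lambda/2)\operatorname{sign}(u)$. By (S3), $g(x)\le2e^{-\lambda^2/8}$. By (S4), the right side above is at most $C\lambda^{-1}e^{-\lambda^2/8}$ in modulus, which proves (i).

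(ii) Differentiating the integral in $y_k$ removes the factor $1+y_kw$ and cancels the denominator. Let $\tau$, $u$ and $g$ now refer to $y$ with its $k$th coordinate deleted. Then $\tau\ge\lambda^{-2}$ and $|u|\le2\lambda$. The integrand is entire, so we may move the contour to $x=-u$:
$$\frac{\partial\Psi}{\partial y_k}(y)=\frac1{2\pi\tau}\int_{\mathbb R}g(-u+it)\,dt .$$
For $|t|\le\lambda$, (S3) shows that the integrand is $e^{-u^2/2-t^2/2}\{1+O(1/\lambda)\}$. For $|t|>\lambda$, (S3) and (S4) bound its modulus by $2e^{-u^2/2-t^2/4}$. Therefore
$$\frac{\partial\Psi}{\partial y_k}(y)=\tau^{-1}\phi(u)\{1+O(1/\lambda)\},$$
which lies in $(0,\lambda^2]$ for large $\lambda$. ∎
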